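# MINIMUM s-t CUT OF A PLANAR UNDIRECTED NETWORK WITH POLYNOMIALLY BOUNDED INTEGER COSTS IN $o(n\log\log n)$ TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a planar undirected network on $n$ vertices, with a source $s$, a sink $t$, and positive integer edge costs at most $n^{O(1)}$. We give a deterministic algorithm which finds a minimum $s$-$t$ cut and a maximum $s$-$t$ flow in time $O(n(\log\log n)^{1-\kappa})$, where $\kappa=10^{-5}$, on a RAM with words of $\Theta(\log n)$ bits. For longer integer costs, the time is multiplied by the number of words in the largest cost.

The best earlier bound for these networks is the $O(n\log\log n)$ of Italiano, Nussbaum, Sankowski and Wulff-Nilsen [STOC 2011], which improved the bounds of Reif and of Frederickson. Their bound also holds for arbitrary real costs, and we do not improve it in that case.

**Key words.** planar network, minimum $s$-$t$ cut, maximum flow, Monge matrix, matrix transposition, word RAM

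## 1. Introduction

The cost of a minimum $s$-$t$ cut equals the value of a maximum $s$-$t$ flow (Ford and Fulkerson [5]). In a planar undirected network, Itai and Shiloach [10] reduced the cut problem to a family of shortest path problems in the dual. Reif [17] solved this family by divide and conquer, in time $O(n\log^2 n)$ for real costs and $O(n\log n\log\log n)$ for integer costs at most $n^{O(1)}$. Frederickson [6] obtained $O(n\log n)$. Italiano, Nussbaum, Sankowski and Wulff-Nilsen [11] obtained $O(n\log\log n)$, for both the cut and the flow.

For integer costs with sum $U$, Eisenstat and Klein [3] give time $O(n+U)$, which settles the case of unit costs. For polynomially bounded integers we know of no bound below that of [11]. This paper gives one.¹

Our bound depends on the cost of moving data between words. Let $\sigma\le\sqrt{\log n}$ be a power of 5, and let $\beta=\lfloor(\log n)/(8\sigma)\rfloor$. Consider a $\sigma\times\sigma$ matrix of $\beta$-bit cells, stored one row to a word. Let $\tau(n)\ge1$ be such that, for each such $\sigma$ and after $O(n)$ preprocessing, the matrix can be transposed in time $O(\sigma\tau(n))$. The usual method gives $\tau(n)=\log\log n$. A construction from OpenAI's recent manuscript on integer multiplication [16] saves a power of the logarithm. (A related saving has been applied to external memory sorting by Li, Li and Liu [14].) We include a full proof of a RAM version of that construction, which gives $\tau(n)=(\log\log n)^{1-\kappa}$ with $\kappa=10^{-5}$.

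For integer costs at most $n^{O(1)}$, our algorithm finds a minimum $s$-$t$ cut and a maximum flow in time
$$O\bigl(n(\tau(n)+\log\log\log n)\bigr).$$
This reduction is the contribution of the paper. With the present value of $\kappa$, the resulting gain is of theoretical interest only.

As in [11], we divide the dual into regions of polylogarithmic size, compute the distances between their boundary vertices, and search them by the method of Fakcharoenphol and Rao [4]. In [11] both the distances and the final levels of Reif's recursion cost $O(n\log\log n)$. For the distances, we turn the two-way recursion of Das, Kipouridis, Probst Gutenberg and Wulff-Nilsen [2] into one of constant depth. Its numerical work falls mostly into very small subproblems, which we solve exactly by table lookup after transposing their digits. For Reif's recursion, we show that each level can be carried out by five shortest path computations in one fixed graph, which is never cut apart. We can then use a different shortest path method at different levels.

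Definitions and known results are collected in § 2. Section 3 reduces the cut and the flow to $O(\log n)$ searches, and § 4 explains how searches are accelerated. Section 5 treats transposition, and § 6 applies it to small subproblems. Section 7 gives the recursion of constant depth. The algorithm is assembled in § 8, and § 9 contains closing remarks.

¹ Our machine is a RAM with $\Theta(\log n)$-bit words and the usual arithmetic, Boolean and shift instructions. The time to build all tables is included in our bounds. Logarithms are binary, and $n$ is assumed larger than a suitable constant.

## 2. Preliminary definitions

**2.1. Networks and searches.** Let $N$ be a connected simple planar graph with $n$ vertices, two of which are $s$ and $t$. Each edge $e$ has a positive integer *cost* $c(e)\le n^{\lambda}$, where $\lambda\ge1$. An *$s$-$t$ cut* is a set of edges meeting every path from $s$ to $t$. A *flow* sends at most $c(e)$ units along each edge $e$, in one direction, and is conserved except at $s$ and $t$.

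Every integer we compute has $O(\lambda\log n)$ bits. We therefore count *steps*, where a step is $O(\lambda)$ machine instructions and suffices for an addition or a comparison.

In a directed graph $G$ with nonnegative arc lengths, $d_G(u,v)$ or $d(u,v)$ denotes distance. An undirected edge counts as two opposite arcs. A *search* is given a set of *sources* $u$ with integer labels $a(u)$, and a set of *targets*. It returns $\min_u(a(u)+d(u,v))$ for each target $v$. After shifting the labels to be nonnegative, a search is a shortest path computation from one new vertex.

PROPOSITION 1 (Henzinger, Klein, Rao and Subramanian [9]). *A shortest path tree of a planar directed graph with nonnegative lengths can be computed in a linear number of steps.*

The same bound thus holds for a search whose sources lie on one face.

**2.2. Circular sequences and Monge matrices.** A sequence of distinct vertices is *circular* if the graph can be drawn without crossings in a disk, with these vertices on the boundary in the given order. A matrix $D$ is *Monge* if
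$$D[i,j]+D[i',j']\le D[i,j']+D[i',j]\qquad(i\le i',\ j\le j').$$

PROPOSITION 2. (i) *If $v_1,v_2,v_3,v_4$ is circular, then any connected subgraph containing $v_1,v_3$ shares a vertex with any connected subgraph containing $v_2,v_4$ (directions being ignored).*

(ii) *If the graph is strongly connected and $u_1,\dots,u_p,v_q,\dots,v_1$ is circular, then the matrix $d(u_i,v_j)$ is Monge.*

Part (i) follows from the Jordan curve theorem. For (ii), shortest paths from $u_i$ to $v_{j'}$ and from $u_{i'}$ to $v_j$ must meet, and we exchange their tails.

**2.3. The dual network cut open.** Give each edge of the dual of $N$ the cost of the edge it crosses. Let $\mu$ be a shortest dual path from a face at $s$ to a face at $t$, traversing $F_0,\dots,F_k$. Extend $\mu$ to a simple curve from $s$ to $t$, and slit the sphere along this curve. Each edge of $\mu$ is doubled, and each $F_i$ becomes two vertices $x_i,y_i$.

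The result is a connected undirected graph $H$ of size $O(n)$, in which $x_0,\dots,x_k,y_k,\dots,y_0$ is circular. It can be built in $O(n)$ steps. Let $D[i,j]=d_H(x_i,y_j)$. By Proposition 2, $D$ is Monge.

PROPOSITION 3 (Itai and Shiloach [10]; see [17, § 4]). *The cost of a minimum $s$-$t$ cut is $c^*=\min_iD[i,i]$. If $i$ attains the minimum, the edges of $N$ dual to a shortest path from $x_i$ to $y_i$ form such a cut.*

**2.4. Divisions.** To *pad* a planar directed graph, first remove loops and keep only a shortest arc from each set of parallel arcs. Then triangulate the underlying simple graph. Finally, supply each missing direction of each edge with a length $\Lambda$ greater than the sum of the original lengths. This takes a linear number of steps. Finite distances do not change, and infinite ones become at least $\Lambda$.

An *$r$-division* of a padded graph with $m$ vertices is a family of $O(1+m/r)$ connected subgraphs, the *regions*, which cover all edges. A region contains both arcs of each of its edges. A vertex in more than one region is a *boundary vertex*. Each region $R$ has at most $r$ vertices. Its set $\partial R$ of boundary vertices has size $O(\sqrt r)$ and lies on $O(1)$ faces of $R$, called *holes*.

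PROPOSITION 4 (Klein, Mozes and Sommer [13]). *For every $r$ above a fixed constant, an $r$-division can be computed in time $O(m)$.*

## 3. Cuts and flows from $O(\log n)$ searches

With suitable labels, one search in $H$ reads a whole staircase of entries of $D$.

LEMMA 1. *Let $D$ be Monge, with indices $0,\dots,k$. Choose rows $i_1<\dots<i_q$ and columns $0=j_0\le j_1\le\dots\le j_q=k$. Put $a_1=0$ and*
$$a_{l+1}=a_l+D[i_l,j_l]-D[i_{l+1},j_l]\qquad(1\le l<q).$$
*If $j_{l-1}\le j\le j_l$, then $\min_u(a_u+D[i_u,j])=a_l+D[i_l,j]$.*

*Proof.* The difference $(a_{u+1}+D[i_{u+1},j])-(a_u+D[i_u,j])$ is nonincreasing in $j$ and vanishes at $j=j_u$. For the given $j$ it is therefore nonpositive when $u<l$ and nonnegative when $u\ge l$. □

We call $j_l$ the *break* between rows $i_l$ and $i_{l+1}$. If the two entries at every break are known, a search with label $a_l$ at $x_{i_l}$ yields any desired entries of row $i_l$ between its breaks, for all $l$ at once. Since $H$ is undirected, the same holds with rows and columns exchanged.

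THEOREM 1. *The entries $D[i,j]$ with $|i-j|\le1$ can be computed in levels $l=0,1,\dots,\log n+O(1)$. Level $l$ uses at most five searches in $H$, each with $O(2^l)$ sources and targets, and $O(2^l)$ other steps.*

*Proof.* Repeat the last row and column until $k$ is a power of two. The matrix remains Monge, and a vertex which receives several labels keeps the smallest. After level $l$ we shall know $D[i,j]$ for all multiples $i,j$ of $g=k/2^l$ with $|i-j|\le g$. Level 0 takes two searches.

To pass to the next level, let $i$ range over the multiples of $g$ below $k$, and put $m=i+g/2$.

(i) Use the multiples of $g$ as rows, with break $i+g$ between rows $i$ and $i+g$. This gives every $D[i,m]$.

(ii) Use the same rows, with break $i$ between rows $i$ and $i+g$. This gives every $D[i+g,m]$.

(iii) Do (i) and (ii) for the transpose of $D$. This gives every $D[m,i]$ and $D[m,i+g]$.

(iv) Use the midpoints as rows, with break $m+g/2$ between rows $m$ and $m+g$. This gives every $D[m,m]$.

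The entries at the breaks are known from the previous level in (i)–(iii), and from (iii) in (iv). □

A flow can be read from dual distances, as in Hassin and Johnson [8]. Here Lemma 1 supplies the labels.

THEOREM 2. *Given the entries of Theorem 1, a minimum $s$-$t$ cut and a maximum flow can be computed in $O(n)$ steps.*

*Proof.* The cut is given by Propositions 1 and 3. For the flow, apply Lemma 1 to all the original rows, with break $i+1$ between rows $i$ and $i+1$. The resulting labels $a_0,\dots,a_k$ satisfy
$$a_j+c^*\le a_j+D[j,j]\le a_i+D[i,j]\quad\text{for all }i,j.\tag{1}$$
Also $|a_{i+1}-a_i|\le d_H(x_i,x_{i+1})$, which is at most the cost of the corresponding edge of $\mu$. Since $\mu$ is a shortest dual path, $|a_j-a_i|$ is at most the dual distance from $F_i$ to $F_j$. Hence
$$|a_j-a_i|\le d_H(u,v)\quad\text{for }u\in\{x_i,y_i\},\ v\in\{x_j,y_j\}.\tag{2}$$

Search $H$ with label $a_i$ at each $x_i$ and $a_i+c^*$ at each $y_i$, and let $\Phi(v)$ be the result at $v$. By (1) and (2), $\Phi$ agrees with the labels at all sources.

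Orient the dual edges by a quarter turn from the edges of $N$. Send along each edge of $N$ the increase of $\Phi$ along its dual edge in $H$. This is at most the cost in absolute value, and the two copies of an edge of $\mu$ give the same amount. The dual edges around a vertex other than $s,t$ form a closed walk in $H$, so the flow is conserved there. Those around $s$ form a walk between $x_0$ and $y_0$. Thus, after reversing all signs if necessary, the flow has value $c^*$. □

## 4. Searching by Fakcharoenphol and Rao's algorithm

PROPOSITION 5 (Fakcharoenphol and Rao [4]). *Let a directed graph with nonnegative lengths be a union of single arcs and of complete bipartite graphs whose length matrices are Monge. Suppose each matrix has been preprocessed, which is done separately and in a number of steps linear in its number of entries. Then the distances from any vertex can be computed in $O(S\log^2S)$ steps, where $S$ is the total number of single arcs, rows and columns.*

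A *summary* of a region $R$ of an $r$-division is a family of Monge matrices whose rows and columns are named by vertices of $\partial R$. Every entry in a row named $u$ and a column named $v$ is at least $d_R(u,v)$. For all distinct $u,v\in\partial R$, some such entry equals $d_R(u,v)$. In total, the family has $O(r)$ entries and $O(\sqrt r\log r)$ rows and columns. We include the preprocessing of Proposition 5 in the construction of a summary.

LEMMA 2. *Suppose every region of an $r$-division of a graph with $m$ vertices has a summary. A search in which at most $q$ sources and targets are not boundary vertices takes*
$$O\bigl((m/\sqrt r+(q+1)r)\log^3(m+r)\bigr)$$
*steps.*

*Proof.* Keep the arcs of the regions containing those $q$ vertices, and replace every other region by its summary. Connect rows and columns to the vertices that name them by arcs of length zero. A shortest path splits at boundary vertices into paths within single regions, so the required distances are preserved. Now apply Proposition 5. □

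A *distance problem of order $r$* consists of a strongly connected graph of size $O(r)$ with nonnegative integer lengths, drawn in a disk, with $O(\sqrt r)$ sources on the boundary and $O(\sqrt r)$ targets. It asks for all distances from sources to targets.

PROPOSITION 6 (Klein [12]). *A distance problem of order $r$ can be solved in $O(r\log r)$ steps.*

The treatment of two holes in the next proof is a variant of that of Mozes and Wulff-Nilsen [15].

LEMMA 3. *A summary of a region can be computed from $O(1)$ distance problems of order $r$, with $O(r)$ further steps.*

*Proof.* Assign each boundary vertex to one of its occurrences on one hole. The vertices assigned to a hole form a circular sequence. Split it into halves. By Proposition 2, the distances from either half to the other, the latter taken in reverse order, form a Monge matrix. Recursion on the halves covers all pairs on this hole within the required size.

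Now let $h,h'$ be distinct holes with assigned vertices. Take a shortest path tree of $R$ from a vertex $u_0$ assigned to $h$. The edges outside the tree form a spanning tree of the dual of $R$. Its path from $h$ to $h'$ gives a curve $\gamma$ which avoids the shortest path tree.

Remove small disks from $h$ and $h'$ at the ends of $\gamma$, leaving an annulus. Join each vertex assigned to these holes to the corresponding boundary circle, by disjoint curves avoiding $\gamma$. Unroll the annulus into an infinite strip. The copies of $\gamma$ divide the strip into sheets numbered by the integers, and each sheet contains one copy of the tree and of the joining curves.

Let $R'$ be the graph induced by sheets $-1,0,1$. It is strongly connected, since $\gamma$ crosses at least one edge. Take as rows the copies in sheet 0 of the vertices assigned to $h$. Take as columns all three copies of the vertices assigned to $h'$. Rows and columns are joined to opposite sides of the strip, so their distances in $R'$ form a Monge matrix. No entry is less than the corresponding distance in $R$.

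Let $u$ be assigned to $h$ and $v$ to $h'$, and let $Q$ be the tree path from $u_0$ to $v$. Some shortest path from $u$ to $v$ follows $Q$ from the first vertex at which it meets $Q$. Lift this path, starting in sheet 0. The copies of $Q$ in sheets $-1$ and $1$, with their joining curves, each cross the whole strip. The lifted path stays between them until it meets a copy of $Q$, and then follows that copy. So it lies in $R'$, and some entry equals $d_R(u,v)$. □

## 5. An efficient algorithm for transposition

The construction in this section comes from [16], where it is carried out on a Turing machine. This includes the use of triples, of auxiliary arrays whose contents are restored, and of an exchange in three rounds. On a RAM each array can be given its own coordinates, which shortens the argument.

Let $\sigma=5^d$ and let $\mathbb F$ be the field with five elements. A *row* is a word holding $\sigma$ cells of $\beta$ bits, indexed by $v\in\mathbb F^d$. An *array of order $e\le d$* has $5^e$ rows, indexed by $u\in\mathbb F^e$. Arrays are added by bitwise exclusive or. To *shear* an array is to move each cell $(u,v)$ to $(u+(v_1,\dots,v_e),v)$.

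A *pass* is an operation taking constant time per row. The following are passes:

(i) adding two arrays;

(ii) permuting the rows by an invertible linear map of $u$;

(iii) permuting the cells of each row by an invertible affine map of $v$, which may depend on $u$;

(iv) adding one digit of $v$ to one digit of $u$.

In (iv), each new row is assembled from five masked old rows. For (ii) and (iii) we use tables. There are $5^{O(d^2)}=n^{o(1)}$ maps and at most $n^{1/8}$ possible rows, so the tables take time $o(n)$ to build.

For $e\ge48$, put $e'=\lfloor e/48\rfloor$ and group the first $48e'$ digits of $u$, and of $v$, into 48 *blocks* of $e'$ digits. A *block shear* adds one block of $v$ to the same block of $u$, in one array.

Fix 16 blocks, and regard these parts of $u$ and $v$ as columns of 16 blocks. For a $16\times16$ matrix $M$ over $\mathbb F$, let $U_M$ move each cell $(u,v)$ to $(u+Mv,v)$. Then $U_M$ distributes over sums of arrays, and $U_MU_{M'}=U_{M+M'}$.

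If $M$ has rank $\rho$, then $U_M$ takes $\rho$ block shears and $O(1)$ passes. To see this, write $M=AJB$ with $A,B$ invertible and $J$ diagonal with $\rho$ ones and otherwise zero, and use the coordinates $A^{-1}u$ and $Bv$.

Let $S,T$ range over the 560 three-element subsets of $\{1,\dots,16\}$. Write $S\sim T$ if $|S\cap T|=1$. Each $S$ has $3\binom{13}{2}=234$ such neighbors. Let $a_T\in\mathbb F^{16}$ be the indicator vector of $T$, and put
$$b_T=\tfrac12\bigl(a_T-\tfrac13\mathbf 1\bigr),\qquad P_T=a_Tb_T^{\mathsf T}.$$
Then $b_S^{\mathsf T}a_T=(|S\cap T|-1)/2$. Hence $P_T$ is a projection of rank one, and $P_SP_T=P_TP_S=0$ when $S\sim T$. So $I-P_T$ has rank 15, and $I-P_S-P_T$ has rank 14 when $S\sim T$.

LEMMA 4. *Let $X_T$, $Y_T$ and $Z_{ST}$ (for ordered pairs $S\sim T$) be arbitrary arrays of order $e$. They can be replaced, respectively, by*
$$U_{I-P_T}X_T,\qquad U_{I-P_T}(Y_T+U_{-P_T}X_T),\qquad U_IZ_{ST}.$$
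*This takes $O(1)$ passes, 15 block shears for each $X_T$ and each $Y_T$, 16 for each $Z_{ST}$, and 256 more.*

*Proof.* Use temporary arrays $C_1,\dots,C_{16}$. Perform each assignment below for all indices before going on to the next.

1. $Y_S\leftarrow Y_S+\sum_{T\sim S}Z_{ST}$.
2. $Z_{ST}\leftarrow U_{P_T}Z_{ST}+X_T$.
3. $X_T\leftarrow U_{I-P_T}X_T$.
4. $C_i\leftarrow U_{-I}\sum_{T\ni i}X_T$; then $Y_S\leftarrow Y_S+\sum_{i\in S}C_i$.
5. $Z_{ST}\leftarrow U_{I-P_S-P_T}Z_{ST}$; then $Y_S\leftarrow U_{I-P_S}Y_S+\sum_{T\sim S}Z_{ST}$.
6. $Z_{ST}\leftarrow U_{P_S}Z_{ST}+X_T$.

The ranks give the stated counts. To check the result, mark initial contents by a superscript 0 and put $\xi_T=U_{-P_T}X^0_T$. After line 3,
$$Z_{ST}=U_{P_T}(Z^0_{ST}+\xi_T),\qquad X_T=U_I\xi_T.$$
Line 4 adds $\sum_T|S\cap T|\,\xi_T$ to $Y_S$. Modulo two, this is $\xi_S+\sum_{T\sim S}\xi_T$. Thus
$$Y_S=Y^0_S+\xi_S+\sum_{T\sim S}(Z^0_{ST}+\xi_T).$$
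Line 5 gives $Z_{ST}=U_{I-P_S}(Z^0_{ST}+\xi_T)$, and then $Y_S=U_{I-P_S}(Y_S^0+\xi_S)$. Line 6 leaves $Z_{ST}=U_IZ^0_{ST}$. □

THEOREM 3 (after [16]). *We may take $\tau(n)=(\log\log n)^{1-\kappa}$, where $\kappa=10^{-5}$.*

*Proof.* Lemma 4 acts on $W=560(2+234)=132160$ arrays. We use it to shear any $W$ arrays of order $e$.

Write $P_T=A_TEA_T^{-1}$, where $E=\operatorname{diag}(1,0,\dots,0)$. Apply the map $(u,v)\mapsto(A_Tu,A_Tv)$ to $X_T$ and $Y_T$ before using the lemma, and its inverse afterward. This replaces $P_T$ by $E$ in the conclusion. We may likewise permute the blocks separately in each array.

Let $V$ be the shear of block 1. We now have a *round*, which shears any 16 chosen blocks of each $Z_{ST}$. On each pair $(X,Y)=(X_T,Y_T)$, it performs $Y\leftarrow Y+V^{-1}X$ and shears any 15 chosen blocks other than block 1 in both arrays. Negating block 1 of $v$ in the pair, before and after the round, replaces $V^{-1}$ by $V$. The roles of $X$ and $Y$ may also be exchanged.

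Perform three rounds, on disjoint sets of chosen blocks, with the updates
$$Y\leftarrow Y+V^{-1}X,\qquad X\leftarrow X+VY,\qquad Y\leftarrow Y+V^{-1}X.$$
All 48 blocks of every $Z_{ST}$ are sheared. Each pair $(X,Y)$ becomes $(VY,V^{-1}X)$, with 45 further blocks sheared. To obtain $VX$ in place of $V^{-1}X$, negate block 1 of $v$ in $X$ at the start, and in the array holding it at the end. Exchange the two arrays, and shear their last two blocks directly. The digits outside the blocks take fewer than 48 passes per array. The total number of block shears is
$$48W-2\cdot560+3\cdot256=48W-352.$$

Let $g(e)$ be the time per row to shear $W$ arrays of order $e$. Up to passes, a block shear consists of shearing $5^{e-e'}$ arrays of order $e'$. We treat them recursively, $W$ at a time. The fewer than $W$ left over are treated digit by digit, in time $O(We'5^{e'})=O(5^e)$. So a block shear costs $g(e')+O(1)$ per row, and
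$$g(e)\le(48-352/W)\,g(\lfloor e/48\rfloor)+O(1),$$
with $g(e)=O(1)$ for $e<48$. Since $352/W>0.002>48\kappa\ln48$, the coefficient is less than $48^{1-\kappa}$. Hence $g(e)=O(e^{1-\kappa})$.

A single array of order $d$ can now be sheared in time $O(\sigma d^{1-\kappa})$, by at most 48 block shears and $O(1)$ passes. Two shears and two passes transpose it:
$$(u,v)\to(u+v,v)\to(u+v,-u)\to(v,-u)\to(v,u).$$
Finally, $d=O(\log\log n)$. □

## 6. Solving small subproblems by table

A *linear procedure* is a fixed deterministic algorithm whose input is a bit string, the *shape*, and a list of nonnegative integers. It may copy, add, subtract and compare integers, starting from its inputs and zero, and has no other access to them. Its output is a list of *items*, each a nonnegative integer so computed or a bit string that fits in a word. Dijkstra's algorithm is an example, with the graph as the shape.

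Tables of small cases [1] and precomputed comparison trees [7] are familiar devices. They do not suffice here, since even one input integer may be too long to index a table. We instead read all the inputs together, one digit position at a time, with a finite automaton of the kind used for linear constraints (see [18]).

THEOREM 4. *Fix a constant $b\ge2$, and let $\sigma$ be a power of 5 with $\sigma^{b+1}\le\sqrt{\log n}$. Suppose a linear procedure takes a shape of at most $\sigma^2$ bits and at most $\sigma$ integers, and performs at most $\sigma^b$ operations. After $O(n)$ preprocessing, it can be evaluated exactly on integers of $O(\lambda\log n)$ bits in $O((\sigma+p)\tau(n))$ steps, where $p$ is the number of items output.*

*Proof.* Let $\theta=\sigma^b$. For every shape, unfold the procedure into a comparison tree, stopping each branch after $\theta$ operations. The trees have $2^{O(\theta)}$ nodes in all. Each comparison tests the sign of an integer linear form in the input vector, and each output integer at a leaf is such a form. In every form, the absolute values of the coefficients sum to at most $\Gamma=2^{\theta+1}$.

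*Arranging the digits.* Supply zero inputs so that there are exactly $\sigma$. Write them in base $2^\beta$, to a common length, with enough leading zeros to hold any output. Cut each into $O(\lambda)$ segments of $\sigma$ digits. Corresponding segments form a $\sigma\times\sigma$ matrix, which we transpose. In time $O(\lambda\sigma\tau(n))$ we obtain $O(\lambda\sigma)$ *digit vectors*. Each holds the digits of all inputs at one position, and has at most $(\log n)/8$ bits.

*Finding the leaf.* The *state* of $z\in\mathbb Z^\sigma$ lists $f(z)$, truncated to the interval $[-\Gamma,\Gamma]$, for every tested form $f$. It is determined by the position of $z$ relative to the $2^{O(\theta)}$ hyperplanes $f=j$, for integers $|j|\le\Gamma$. An arrangement of $h$ hyperplanes in dimension $\sigma$ has $(O(h))^\sigma$ faces. So there are $2^{O(\theta\sigma)}=n^{o(1)}$ states.

For a digit vector $e$, the state of $2^\beta z+e$ depends only on $e$ and the state of $z$. Indeed, if $|f(z)|<\Gamma$ then $f(z)$ is known exactly. If $f(z)\ge\Gamma$ then
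$$f(2^\beta z+e)\ge2^\beta\Gamma-(2^\beta-1)\Gamma=\Gamma,$$
and the negative case is symmetric.

Starting from the state of zero, we number the reachable states and tabulate their transitions, in time $n^{1/8+o(1)}$. Reading the digit vectors from the most significant end then gives the state of the input, with one lookup per vector. The state fixes the outcome of every comparison. A second table, indexed by shape and state, gives the leaf. The leaf stores the output bit strings and forms.

*Computing the integers.* Take the output forms $\sigma$ at a time, as the rows of a matrix $M$. Read the digit vectors from the least significant end, keeping a carry vector $w$ which is initially zero. On reading $e$, write
$$w+Me=2^\beta w'+e'$$
with $e'$ a digit vector. Emit $e'$ and continue with $w'$. The entries of $w$ stay in $[-\Gamma,\Gamma]$, so there are $n^{o(1)}$ carries. This operation can therefore also be tabulated in time $n^{1/8+o(1)}$, for all leaves and all groups of forms.

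Transposing the emitted vectors gives the output integers. Each group takes time $O(\lambda\sigma\tau(n))$, and there are at most $1+p/\sigma$ groups. □

## 7. A divide and conquer approach of constant depth

We now improve Proposition 6 for $r=\lceil\log^8n\rceil$. The idea of contracting the arcs on which an interval of sources agrees is from [2]. We apply it to many intervals at once, without writing out their shortest path trees separately.

An *instance* is a loopless directed graph $G$ with positive integer lengths, a circular sequence of sources, and a nonempty set of targets which are not sources, such that:

(a) no arc enters a source;

(b) at most two arcs enter any vertex;

(c) every vertex that is not a source is reachable from every source.

Parallel arcs are allowed. Let $|G|$ be the number of vertices.

A distance problem of order $r$ reduces in $O(r)$ steps to an instance of size $O(r)$. Give each source a new predecessor on the boundary, joined to it by an arc of length zero, and make these predecessors the sources. Replace every original vertex by a directed cycle of length zero, with one vertex for each incident arc, in the order of the drawing. Represent each target by any vertex of its cycle. Finally, replace each length $\ell$ by $2^a\ell+1$, where $2^a$ is the least power of two exceeding the number of vertices. The original distances are recovered by a shift.

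Call an arc $(u,v)$ of length $\ell$ *tight* for a source $z$ if $d(z,u)+\ell=d(z,v)$. Fix an order on the arcs entering each vertex. For a vertex $v$ that is not a source, its *parent arc* $p_z(v)$ is the first tight one. Following parent arcs backward gives a shortest path $\pi_z(v)$ from $z$ to $v$. These paths have the following property.

$$\text{If }\pi_z(v)\text{ and }\pi_{z'}(v)\text{ share a vertex }u,\text{ they agree from }u\text{ to }v.\tag{3}$$

Otherwise, going backward from $v$, we would reach before $u$ a vertex which they enter by different arcs. Both subpaths from $u$ to this vertex are shortest, so both arcs are tight for both sources. Then both sources would have chosen the same arc.

Suppose there are at least two sources. Split them into consecutive nonempty intervals $I_1,\dots,I_q$, with $q\ge2$. Let the *sample* $z_j$ be the first source of $I_j$. Write $p_j$ and $\pi_j$ for $p_{z_j}$ and $\pi_{z_j}$, with indices modulo $q$.

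Let $v$ be a vertex that is not a source. Call $v$ *mixed* if the arcs $p_j(v)$ are not all equal, and in that case put
$$A(v)=\{j: p_j(v)\ne p_{j+1}(v)\}.$$
Otherwise let $(u,v)$ be the common parent arc, and put $A(v)=A(u)$. Here $u$ is reachable from two sources, so it is not a source. It is nearer to $z_1$ than $v$ is, so the definition terminates at a mixed vertex.

LEMMA 5. *Every set $A(v)$ has exactly two elements. If $j\notin A(v)$, then $p_z(v)=p_j(v)$ for all $z\in I_j$.*

*Proof.* For the first claim we may assume $v$ is mixed. The cyclic sequence $p_j(v)$ takes two values, so it changes a positive even number of times. If it changes four or more times, there are four samples in circular order whose parent arcs alternate. Remove $v$ from their paths to $v$. The first and third paths have a connected union, and so do the second and fourth. By (3) the unions are disjoint, contrary to Proposition 2(i).

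For the second claim, let $u$ be the mixed vertex from which $v$ inherits $A(v)$, possibly $v$ itself. All the paths from samples to $v$ pass through $u$ and agree thereafter. Since $j\notin A(u)$, the paths from $z_j$ and $z_{j+1}$ enter $u$ by the same arc. The path from some third sample $z'$ enters by the other arc. Note also that $p_j(v)=p_{j+1}(v)$.

Suppose $z\in I_j$ has $p_z(v)\ne p_j(v)$. Let $C$ be the union of $\pi_j(u)$ and $\pi_{j+1}(u)$, with $u$ removed. It is connected and contains $z_j$ and $z_{j+1}$. By (3), $C$ misses $\pi_z(v)$, which enters $v$ differently. It also misses $\pi_{z'}(v)$, which enters $u$ differently. But these two paths have a connected union, and $z_j,z,z_{j+1},z'$ is circular. This again contradicts Proposition 2(i). □

Let $B$ be any set of vertices. We define $G_j=\operatorname{CONTRACT}(G,B,j)$ as follows.

(i) *Keep* the sources in $I_j$ and *delete* the other sources.

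(ii) Among the remaining vertices, keep the targets, the vertices of $B$, and all $v$ with $j\in A(v)$.

(iii) For a vertex $u$ neither kept nor deleted, let its *root* be the last kept vertex on $\pi_j(u)$. A kept vertex is its own root.

(iv) For every arc $(u,v)$ with $v$ kept and $u$ not deleted, create an arc from the root of $u$ to $v$. Its length is that of the parent path from the root to $u$, plus that of $(u,v)$. Discard loops.

The vertices of $G_j$ are the kept vertices.

LEMMA 6. *$G_j$ is an instance with sources $I_j$, and distances from $I_j$ to the targets are the same in $G_j$ as in $G$. If $T$ is the set of targets, then*
$$\sum_j|G_j|\le2|G|+q(|B|+|T|).$$

*Proof.* Apart from deletions, $G_j$ arises by contracting trees of parent arcs, each into its only kept vertex. So $I_j$ remains circular. Properties (a) and (b) are inherited, and each new arc represents a walk of the same length in $G$.

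Let $z\in I_j$, and let $v$ be a kept vertex that is not a source. Cut $\pi_z(v)$ at its kept vertices. By Lemma 5 it enters every other vertex $u$ by $p_j(u)$, so each portion is represented by an arc of $G_j$. This proves (c) and the equality of distances. The size bound follows from $|A(v)|=2$. □

We next choose parameters. Below we use three linear procedures on the regions of an $r_0$-division. Each runs in time polynomial in $r_0$, and takes $O(r_0)$ integers and a shape of $O(r_0^{5/4})$ bits. So there are absolute constants $b\ge2$ and $b'\ge1$ such that Theorem 4 applies to all three when $\sigma$ is the largest power of 5 with $\sigma^{b+1}\le\sqrt{\log n}$, and $r_0=\lfloor\sigma/b'\rfloor$. Put $K=\lceil r_0^{1/4}\rceil$. Then
$$r_0^2\le\log n,\qquad K=(\log n)^{\Omega(1)},\qquad K(\log\log n)^3=O(\sqrt{r_0}).\tag{4}$$

```
RECURSIVE ALGORITHM DISTANCES(G).
input an instance G with f sources.
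begin
  if f = 1 then return the distances given by Proposition 1;
  q ← min(K, f);
  split the sources into q intervals of nearly equal size;
  B ← the boundary vertices of an r₀-division of a padded copy of G;
  construct all G_j = CONTRACT(G, B, j), for j = 1, ..., q;
  return DISTANCES(G_1), ..., DISTANCES(G_q)
end
```

THEOREM 5. *After $O(n)$ preprocessing, any distance problem of order $r=\lceil\log^8n\rceil$ with lengths of $O(\lambda\log n)$ bits can be solved in $O(r\tau(n))$ steps.*

*Proof.* DISTANCES is correct by Lemma 6. Every instance in the recursion has $|G|=O(r)$. Assign each arc of $G$ to one region containing the edge between its ends. The graphs $G_j$ are built in five stages.

1. Compute a summary of each region. By Lemma 3, with Dijkstra's algorithm for all shortest paths, this is a linear procedure with $O(r_0)$ output items.

2. Use Lemma 2 to find the distances from every sample to all of $B$ in the padded graph. By (4), the $q$ searches take
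$$O\bigl(K(|G|/\sqrt{r_0}+r_0)(\log\log n)^3\bigr)=O(|G|+r_0^2)$$
steps.

3. Apply a second linear procedure to each region $R$. It receives $R$, the arcs assigned to $R$, the positions of any samples in $R$, and the $q|\partial R|=O(r_0)$ distances from stage 2. These determine the distances from all samples to all vertices of $R$. For each assigned arc it outputs one $q$-bit word, indicating the samples for which the arc is tight. Padding does not affect tightness: from a sample, other sources are at distance at least $\Lambda$, while all remaining distances are unchanged and less than $\Lambda$.

4. At each vertex, Boolean operations on at most two such words give, for each entering arc, the samples for which it is the parent arc. A cyclic shift and an exclusive or give $A(v)$ at a mixed vertex. Copy these sets down the forest of common parent arcs. Then form, for each vertex, a word indicating the $G_j$ in which it is kept. All this takes time $O(|G|)$.

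5. Apply a third linear procedure to each region $R$. It receives the assigned arcs, the positions of the sources, and the words from stage 4. It outputs all arcs of all $G_j$ that arise from the assigned arcs. A vertex neither kept nor deleted is outside $B$, so all its arcs are assigned to its only region. Thus the parent paths needed in rule (iv) consist of arcs assigned to $R$.

With vertices numbered locally, each shape has $O(r_0(K+\log r_0))=O(r_0^{5/4})$ bits and is packed in time $O(r_0)$. Distributing the output arcs among the $G_j$ and renumbering takes a linear number of steps. By Theorem 4, a call therefore takes
$$O\Bigl(\bigl(|G|+r_0^2+\textstyle\sum_j|G_j|\bigr)\tau(n)\Bigr)$$
steps, apart from its recursive calls.

There are $O(\log^4n)$ sources at the start, so by (4) the recursion has constant depth. Instances at one depth have disjoint nonempty sets of sources, so there are $O(\sqrt r)$ of them. Each has $O(\sqrt r)$ targets. Also $q|B|=O(|G|+r_0)$ in every call. If $m_i$ is the total size of the instances at depth $i$, Lemma 6 now gives $m_{i+1}=O(m_i+r)$. Hence every $m_i$ is $O(r)$. The terms $r_0^2$ sum to $O(r)$ as well, and the theorem follows. □

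## 8. The minimum s-t cut algorithm

Put $\ell=\log\log n$, $r_1=\lceil\log^8n\rceil$ and $r_2=\lceil\ell^8\rceil$. We take an $r_1$-division of a padded copy of $H$, and call its regions *large*. We then take an $r_2$-division of a padded copy of each large region, and call these regions *small*.

LEMMA 7. *Suppose all large and small regions have summaries. A search of Theorem 1 with $q\ge1$ sources and targets can be performed within any one of the following numbers of steps:*

(A) $O(n/\log n+q\log^{11}n)$;

(B) $O(n/\ell+q\ell^{11})$;

(C) $O(n)$.

*Proof.* Bound (A) is Lemma 2 for the large regions, and (C) is Proposition 1.

For (B) we proceed in three phases. First, search within each large region from its sources, if any, to its boundary vertices. Label each boundary vertex with the least value found for it. Second, search the whole graph from these labels to all boundary vertices of large regions. Third, search within each large region to its targets, using as sources both its original sources and its boundary vertices with their new values.

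A shortest path either lies in one large region, or splits at its first and last boundary vertices into three parts covered by the three phases. So the result is correct.

The second phase takes $O(n/\log n)$ steps by Lemma 2. In the other phases we apply Lemma 2 to the small regions. A large region $R$ with $q_R$ sources and targets outside $\partial R$ takes
$$O\bigl((r_1/\sqrt{r_2}+(q_R+\sqrt{r_1})r_2)\,\ell^3\bigr)$$
steps. The sum over the $O(n/r_1)$ large regions is $O(n/\ell+q\ell^{11})$. □

```
ALGORITHM CUT-AND-FLOW(N, s, t).
input a planar undirected network N with positive integer costs.
begin
  build the tables of §§ 5 and 6;
  construct H and its large and small regions;
  summarize the large regions by Lemma 3 and DISTANCES;
  summarize the small regions by Lemma 3 and Proposition 6;
  for each level l of Theorem 1, in increasing order, do
    if 2^l ≤ n/(log n)^11 then perform its searches by method (A)
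    else if 2^l ≤ n/(log log n)^11 then perform them by method (B)
    else perform them by method (C);
  return the cut and the flow of Theorem 2
end
```

THEOREM 6. *Let $N$ be a planar undirected network with $n$ vertices and positive integer costs at most $n^\lambda$, where $\lambda\ge1$. On a RAM with $\Theta(\log n)$-bit words,* CUT-AND-FLOW *deterministically computes a minimum $s$-$t$ cut and a maximum $s$-$t$ flow in time*
$$O\bigl(\lambda n(\tau(n)+\log\log\log n)\bigr).$$

*Proof.* Correctness follows from Theorems 1 and 2. The tables, $H$, the divisions, and the final cut and flow take $O(n)$ steps. The large summaries take $O(n\tau(n))$ steps by Theorem 5. The small ones take $O(n\log r_2)=O(n\log\log\log n)$ steps by Proposition 6.

At level $l$ we have $q=O(2^l)$. Method (A) is used on $O(\log n)$ levels, whose values of $q$ sum to $O(n/\log^{11}n)$. Method (B) is used on $O(\ell)$ levels, whose values of $q$ sum to $O(n/\ell^{11})$. By Lemma 7, each of these two groups of levels takes $O(n)$ steps. There remain $O(\log\ell)$ levels, which take $O(n)$ steps each. Each step takes time $O(\lambda)$. □

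Theorem 3 now gives the announced bound.

COROLLARY 1. *Let $\kappa=10^{-5}$. On a RAM with $\Theta(\log n)$-bit words, a minimum $s$-$t$ cut and a maximum $s$-$t$ flow of a planar undirected network with positive integer costs at most $n^{O(1)}$ can be computed deterministically in time $O(n(\log\log n)^{1-\kappa})$. For positive integer costs at most $n^\lambda$, with $\lambda\ge1$ not necessarily constant, the time is $O(\lambda n(\log\log n)^{1-\kappa})$.*

## 9. Conclusion

For polynomially bounded integer costs on a word RAM, $n\log\log n$ is not the true complexity of minimum $s$-$t$ cut or maximum flow in planar undirected networks. The factor saved over [11] is only $(\log\log n)^{\kappa}$, and the constants are very large. However, everything other than transposition takes $O(n\log\log\log n)$ steps, so any better bound on $\tau(n)$ carries over directly, down to that level. The method depends on access to the digits of the costs. It leaves open whether $O(n\log\log n)$ can be improved for real costs under addition, subtraction and comparison alone.
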